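\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[scale=0.74]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\rg}{\mathcal{R}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{argmin}

\title{Tandem Bregman-Kaczmarz: Oracle Accuracy for Linear Inverse Problems with Independent Noise}
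\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the block Bregman-Kaczmarz method for linear systems whose right-hand side can only be sampled with fresh, independent noise. Under an error bound with constant $\theta$, the known guarantee for the mean squared error after $k$ measurements behaves like $4W/(\theta^2k)$, where $W$ measures the noise. It requires a stepsize computed from unknown quantities. We improve this result in two ways under the same assumptions. For the unchanged method we prove a bound for every $k$ that is never larger and that asymptotically reduces $\theta^{-2}$ to $\theta^{-1}\ln(1/\theta)$, which is sharp up to the logarithm. We then give a variant that uses no unknown quantity and determine its residual to first order: only the part of the noise in a subspace determined by the solution contributes. This needs no differentiability, strict complementarity or nondegeneracy of the noise. For sparse recovery we obtain the exact limit law at every solution. At strictly complementary solutions it is the law of weighted least squares with known support.
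\end{abstract}

\noindent\textbf{Keywords:} Randomized Bregman-Kaczmarz method, independent noise, averaging, oracle property

\medskip
\noindent\textbf{AMS Classification:} 65F10, 65F20, 62L20, 90C25

\section{Introduction}

Many reconstruction tasks ask for a vector that is observed through a known matrix $\A$. Prior knowledge is often expressed by a strongly convex function $f$, and one looks for
\begin{equation}\label{eq:PB}
\hat x\eqdef\argmin_{x\in\RR^n}f(x)\quad\text{subject to}\quad\A x=b.
\end{equation}
The Bregman-Kaczmarz method~\cite{LSW,SL} solves this problem with one block of rows per step. Tondji, Tondji and Lorenz~\cite{TTL} showed that, with suitably decreasing stepsizes, it still converges to $\hat x$ when every access to $b$ returns a new noisy measurement. The mean squared error then decays like $1/k$. This order cannot be improved in general, because the problem contains the estimation of a mean. The remaining questions are how small the constant can be made and whether the stepsize must depend on quantities that the user does not know.

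Our main result, Theorem~\ref{thm:main}, is that two coupled Bregman-Kaczmarz iterations with a universal stepsize asymptotically remove all noise outside a subspace $T$ that reflects the structure of $\hat x$. The method is not told this subspace. Its asymptotic constant is never larger than the one in~\cite{TTL} and can be smaller by an arbitrarily large factor.

\subsection{Problem statement}\label{sec:problem}

We work in the setting of~\cite{TTL}, but allow arbitrary sampling probabilities.
\begin{enumerate}
\item The matrix $\A\in\RR^{m\times n}$ consists of nonzero row blocks $\A_{(1)},\dots,\A_{(M)}$, the vector $b$ lies in the range $H\eqdef\rg(\A)$, and $f:\RR^n\to\RR$ is $1$-strongly convex.
\item In step $k$ the index $i_k=i$ is drawn with probability $p_i>0$, and we observe $\tilde b_k=b_{(i_k)}+\varepsilon_k$. The pairs $(i_k,\varepsilon_k)$ are independent and identically distributed, with
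\[
\E[\varepsilon_k\mid i_k=i]=0,\qquad\E[\norm{\varepsilon_k}^2\mid i_k=i]=\sigma_i^2<\infty.
\]
\item There is a constant $\theta>0$ such that for all $x$ and all $x^*\in\partial f(x)\cap\rg(\A^\top)$,
\begin{equation}\label{eq:EB}
D_f^{x^*}(x,\hat x)\eqdef f(\hat x)-f(x)-\scp{x^*}{\hat x-x}\le\theta^{-1}\norm{\A x-b}^2.
\end{equation}
\end{enumerate}
In~\cite{TTL}, the error bound~\eqref{eq:EB} is obtained from calmness, linear regularity and linear growth by means of~\cite[Theorem 3.9]{SLTW}. It holds in particular for $f(x)=\lambda\norm{x}_1+\frac12\norm{x}^2$.

Norms without a subscript are Euclidean or spectral norms, and $P_U$ is the projection onto a closed convex set $U$. The matrix $E_i$ places a vector in the $i$-th block of $\RR^m$ and pads it with zeros. We set
\[
\Lambda\eqdef\max_i\frac{\norm{\A_{(i)}}^2}{p_i},\qquad
W\eqdef\sum_{i=1}^M\frac{\norm{\A_{(i)}}^2\sigma_i^2}{p_i},\qquad
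\xi_k\eqdef\frac{P_HE_{i_k}\varepsilon_k}{p_{i_k}},\qquad
\Sigma\eqdef\E[\xi_k\xi_k^\top].
\]
The probabilities in~\cite{TTL} are $p_i=\norm{\A_{(i)}}^2/\norm{\A}_\square^2$ with $\norm{\A}_\square^2=\sum_i\norm{\A_{(i)}}^2$. They give $\Lambda=\norm{\A}_\square^2$ and $W=\norm{\A}_\square^2\sigma^2$, where $\sigma^2=\sum_i\sigma_i^2$.

The set of dual solutions splits $H$ into two orthogonal subspaces:
\[
Y\eqdef\{y\in H:\A^\top y\in\partial f(\hat x)\},\qquad N\eqdef\operatorname{span}(Y-Y),\qquad T\eqdef H\cap N^\perp.
\]
Our bounds are expressed by the noise levels
\[
V_H\eqdef\tr\Sigma,\qquad V_T\eqdef\tr(P_T\Sigma).
\]
Lemma~\ref{lem:growth} shows that $V_T\le V_H\le2W/\theta$.

\subsection{The Bregman-Kaczmarz method}

Fix $x_0^*\in\rg(\A^\top)$ and stepsizes $\eta_k\in(0,1]$, and write $\alpha_k\eqdef\eta_k/\Lambda$. The method is
\begin{equation}\label{eq:BK}
x_k=\nabla f^*(x_k^*),\qquad
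x_{k+1}^*=x_k^*-\frac{\alpha_k}{p_{i_k}}\A_{(i_k)}^\top\big(\A_{(i_k)}x_k-\tilde b_k\big),
\end{equation}
where $f^*$ is the convex conjugate. With $\gamma\eqdef\theta/\Lambda$, the adaptive stepsize of~\cite{TTL} is
\begin{equation}\label{eq:adaptive}
\beta_0=\frac{\Lambda^2}{W}D_f^{x_0^*}(x_0,\hat x),\qquad
\eta_k=\frac{\gamma\beta_k}{1+\gamma\beta_k},\qquad
\beta_{k+1}=\Big(1-\frac{\gamma\eta_k}2\Big)\beta_k.
\end{equation}
The main result of that paper, its Corollary 3.3, reads
\begin{equation}\label{eq:old}
\E\norm{x_k-\hat x}^2\le2B_k,\qquad B_k\eqdef\frac{W}{\Lambda^2}\beta_k,\qquad\text{where}\quad 2kB_k\to\frac{4W}{\theta^2}.
\end{equation}

Algorithm~\ref{alg} runs~\eqref{eq:BK} with a fixed stepsize sequence and forms the running mean $\bar x_k$. We shall see that $\A\bar x_k$ is a very accurate estimate of $b$, although $\bar x_k$ can be a poor estimate of $\hat x$. A second iteration therefore treats $\A\bar x_k$ as its right-hand side. One step needs one measurement and two block updates, and the method stores $\mathcal O(n)$ numbers.

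\begin{algorithm}[ht]
\caption{Tandem Bregman-Kaczmarz method}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_0^*\in\rg(\A^\top)$ and any $\nu\in(\frac12,1)$, for example $x_0^*=0$ and $\nu=\frac23$
\STATE set $k=0$, $w_0^*=x_0^*$ and $x_0=\bar x_0=w_0=\nabla f^*(x_0^*)$
\REPEAT
\STATE draw $i=i_k$, measure $\tilde b_k$, and set $\alpha_k=(k+1)^{-\nu}/\Lambda$
\STATE $x_{k+1}^*=x_k^*-\frac{\alpha_k}{p_i}\A_{(i)}^\top(\A_{(i)}x_k-\tilde b_k)$,\quad $x_{k+1}=\nabla f^*(x_{k+1}^*)$
\STATE $w_{k+1}^*=w_k^*-\frac{\alpha_k}{p_i}\A_{(i)}^\top\A_{(i)}(w_k-\bar x_k)$,\quad $w_{k+1}=\nabla f^*(w_{k+1}^*)$
\STATE $\bar x_{k+1}=\bar x_k+(x_{k+1}-\bar x_k)/(k+2)$,\quad $k=k+1$
\UNTIL{the measurement budget is spent}
\RETURN $w_k$
\end{algorithmic}
\end{algorithm}

\subsection{Related work}

\paragraph{Kaczmarz methods with noise.}
With a constant stepsize, the randomized Kaczmarz method and its sparse version reach a neighborhood of the solution~\cite{Needell,SL}. Decreasing stepsizes for the sparse method were studied by Lei and Zhou~\cite{LZ}. The rule~\eqref{eq:adaptive} extends a schedule of Marshall and Mickelin~\cite{MM}. The closest later work is by Tondji, Mahamat and Tondji~\cite{TMT}, who add minibatches and choose the $p_i$ to minimize $W$. Counted per measurement, their asymptotic constant is again $4W/\theta^2$, and their stepsize again needs $\gamma$ and $\beta_0$. Both~\cite{TTL} and~\cite{TMT} estimate these quantities heuristically. Our results hold for all sampling probabilities, including theirs.

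For $f=\frac12\norm{\cdot}^2$, tail averaging gives an $\mathcal O(1/k)$ error with a constant stepsize~\cite{EGW}. In this case $T=H$, so the noise reduction found here does not occur. The idea of letting one iteration supply the right-hand side of another comes from the extended Kaczmarz methods~\cite{ZF,SLTW}, where the auxiliary iteration acts on columns.

\paragraph{Stochastic approximation.}
Averaging with slowly decreasing stepsizes is due to Ruppert and Polyak; see~\cite{PJ}. Dereich and Kassing~\cite{DK} treat smooth objectives whose minimizers form a stable manifold, and Duchi and Ruan~\cite{DR} treat constrained problems under nondegeneracy assumptions. These results do not cover our dual problem, whose objective need not be twice differentiable and whose solution set has a boundary. Logarithmic bounds for the last iterate go back to Shamir and Zhang~\cite{SZ}. In Section~\ref{sec:adaptive} we use a Moreau envelope whose parameter vanishes at the final step. This device appears in work of Condat and Richt\'arik~\cite{CR}, who credit Grimmer and Shen.

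\paragraph{Oracle properties.}
For fixed data, Bregman dynamics with early stopping can recover the oracle estimator~\cite{ORXYY} or the correct model~\cite{GMVL} under irrepresentability or nondegeneracy conditions. Chao and Cheng~\cite{CC} obtain support recovery and a centered limit law for dual averaging with a tuned, growing $\ell_1$ penalty and an orthogonal design. Here $f$ is fixed and general, and no stopping time has to be chosen.

\subsection{Contribution}

All of the following holds under the assumptions of Section~\ref{sec:problem}.
\begin{itemize}
\item For the unchanged method~\eqref{eq:BK}--\eqref{eq:adaptive} we multiply the bound~\eqref{eq:old}, for every $k$, by an explicit factor that is at most one (Theorem~\ref{thm:finite}). With $\rho=2W/(\theta V_H)\ge1$, the known asymptotic constant is $2\rho V_H/\theta$, and ours is at most $10(1+\ln\rho)V_H/\theta$.
\item Algorithm~\ref{alg} needs neither $\theta$, nor the noise level, nor the initial error. We prove that
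\[
k\,\E\norm{\A w_k-b}^2\to V_T,\qquad
\limsup_{k\to\infty}k\,\E\norm{w_k-\hat x}^2\le\frac{2V_T}\theta=\frac{V_T}{\rho V_H}\cdot\frac{4W}{\theta^2}.
\]
If the solution depends on $b$ in a directionally differentiable way, we find the exact constant, and it does not involve $\theta$ (Theorem~\ref{thm:main}).
\item For sparse recovery we compute the limit law at every solution, including degenerate ones (Corollary~\ref{cor:sparse}). For an $s$-sparse solution, the constant can be $s/n$ times that of least squares. At a degenerate solution, plain averaging can miss even the order $1/k$ (Section~\ref{sec:examples}).
\end{itemize}
The central step, Theorem~\ref{thm:average}, also holds with a H\"older growth condition in place of~\eqref{eq:EB}.

\subsection{Outline}

Section~\ref{sec:notation} passes to the dual problem. Section~\ref{sec:adaptive} treats the adaptive stepsize, and Section~\ref{sec:free} treats Algorithm~\ref{alg}. Section~\ref{sec:examples} evaluates the constants for sparse recovery, and Section~\ref{sec:conclusion} lists what remains open.

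\section{Notation and basic notions}\label{sec:notation}

The gradient of $f^*$ is $1$-Lipschitz, and $x^*\in\partial f(x)$ is equivalent to $x=\nabla f^*(x^*)$. For $b'\in H$ let $\X(b')$ be the solution of~\eqref{eq:PB} with right-hand side $b'$. Since $f$ is finite, $x=\X(\A x)$ holds if and only if $\partial f(x)$ meets $\rg(\A^\top)$. Hence $Y$ is nonempty. It is convex and compact, because $\partial f(\hat x)$ is and because $\A^\top$ is injective on $H$.

We fix a point $\hat y$ in the relative interior of $Y$ and write $d(y)=\operatorname{dist}(y,Y)$. The subspace $T$ is the $\mathcal U$-space, in the sense of~\cite{LOS}, of the optimal value $f\circ\X$ at $b$.

\begin{definition}
The \emph{dual gap} is the function $\Psi:H\to\RR$ given by
\[
\Psi(y)\eqdef f^*(\A^\top y)-\scp by+f(\hat x).
\]
\end{definition}

For $x^*=\A^\top y$ and $x=\nabla f^*(x^*)$, Fenchel's equality gives
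\begin{equation}\label{eq:dictionary}
\Psi(y)=D_f^{x^*}(x,\hat x)\ge\tfrac12\norm{x-\hat x}^2,\qquad\nabla\Psi(y)=\A x-b.
\end{equation}
Thus $\Psi$ is convex and nonnegative with zero set $Y$. The error bound is the Polyak-\L ojasiewicz inequality $\theta\Psi\le\norm{\nabla\Psi}^2$, as observed in~\cite{TNL}. The gradient of $\Psi$ is Lipschitz with constant $L\eqdef\norm{\A}^2\le\Lambda$, and
\begin{equation}\label{eq:smooth}
\Psi(y+h)\le\Psi(y)+\scp{\nabla\Psi(y)}h+\tfrac12\norm{\A^\top h}^2,\qquad
\norm{\nabla\Psi(y)}^2\le2L\Psi(y)\le L^2d(y)^2.
\end{equation}
We use three standard properties of a gradient step with stepsize $\alpha\le1/L$ on a convex function with $L$-Lipschitz gradient. The step is a nonexpansive map. It does not increase the norm of the gradient. It decreases the function by at least $\alpha/2$ times the squared norm of the gradient.

\begin{lemma}\label{lem:growth}
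For $y,h\in H$ it holds that $\Psi(y)\ge\frac\theta4d(y)^2$ and $\theta\norm h^2\le2\norm{\A^\top h}^2$. In particular, $\gamma\le2$ and $V_T\le V_H\le2W/\theta$.
\end{lemma}
\begin{proof}
The first claim is well known~\cite{KNS}. Along the flow $\dot y=-\nabla\Psi(y)$ we have $\Psi\to0$, and $\frac{d}{dt}\sqrt\Psi\le-\frac12\sqrt\theta\norm{\dot y}$ as long as $\Psi>0$. So the trajectory has length at most $2\sqrt{\Psi(y)/\theta}$ and its limit lies in $Y$.

For $h\ne0$ and large $t$ it follows that
\[
\tfrac\theta4(t\norm h-\diam Y)^2\le\Psi(\hat y+th)\le\tfrac{t^2}2\norm{\A^\top h}^2.
\]
Letting $t\to\infty$ gives the second claim. Hence $\theta\le2L\le2\Lambda$ and $\theta V_H\le2\E\norm{\A^\top\xi_k}^2\le2W$.
\end{proof}

Let $\E_k$ denote the expectation conditional on the $\sigma$-algebra $\mathcal F_k$ generated by $(i_j,\varepsilon_j)_{j<k}$, and let $\norm{\cdot}_{L^2}=(\E\norm{\cdot}^2)^{1/2}$. Set $G_k\eqdef p_{i_k}^{-1}P_HE_{i_k}E_{i_k}^\top$. Then~\eqref{eq:BK} says that $x_k^*=\A^\top y_k$, where $y_k\in H$ and
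\begin{equation}\label{eq:dual}
y_{k+1}=y_k+\alpha_k(\xi_k-G_kr_k),\qquad r_k\eqdef\nabla\Psi(y_k)=\A x_k-b.
\end{equation}
All iterates are square integrable, and $\alpha_k\le1/L$. We have $\E[\xi_k\mid i_k]=0$, and summing over the blocks gives, for $h\in H$,
\begin{equation}\label{eq:moments}
\E[G_kh]=h,\qquad\E\norm{\A^\top G_kh}^2\le\Lambda\norm h^2,\qquad\E\norm{G_kh}^2\le\frac{\norm h^2}{\min_ip_i}.
\end{equation}

\section{Convergence analysis for the adaptive stepsize}\label{sec:adaptive}

The bound~\eqref{eq:old} charges every noise term with the largest possible curvature of $\Psi$ and then lets it decay at the slowest possible rate. To avoid this loss we measure earlier iterates with a smoothed function. Let $\Psi_0=\Psi$ and
\[
\Psi_s(y)\eqdef\min_{u\in H}\Big\{\Psi(u)+\frac{\norm{u-y}^2}{2s}\Big\},\qquad s>0.
\]

\begin{lemma}\label{lem:envelope}
Let $0\le s\le s'$, $y,h_1,h_2\in H$ and $g=\nabla\Psi_s(y)$. Then
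\begin{gather}
\norm g^2\le\scp g{\nabla\Psi(y)},\qquad\Psi_s(y)\le\Big(\frac1\theta+\frac s2\Big)\norm g^2,\label{eq:env1}\\
0\le\Psi_s(y)-\Psi_{s'}(y)\le\frac{s'-s}2\norm g^2,\label{eq:env2}\\
\Psi_s(y+h_1+h_2)\le\Psi_s(y)+\scp g{h_1+h_2}+\frac12\norm{\A^\top h_1}^2+\frac{\norm{h_2}^2}{2s}.\label{eq:env3}
\end{gather}
For $s=0$ we require $h_2=0$ and omit the last term.
\end{lemma}
\begin{proof}
The minimizer is $u=y-sg$. It satisfies $\nabla\Psi(u)=g$ and $\Psi_s(y)=\Psi(u)+\frac s2\norm g^2$. Monotonicity of $\nabla\Psi$ and the error bound at $u$ give~\eqref{eq:env1}. The first inequality in~\eqref{eq:env2} follows from the definition. Replacing $\Psi$ by its tangent at $u$ gives $\Psi_{s'}(y)\ge\Psi(u)+(s-\frac{s'}2)\norm g^2$, which is the second. For~\eqref{eq:env3}, use the trial point $u+h_1$ and apply~\eqref{eq:smooth}.
\end{proof}

\begin{lemma}\label{lem:step}
For every $s\ge0$, with the convention $V_H/0=\infty$,
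\[
\E_j\Psi_s(y_{j+1})\le\Psi_s(y_j)-\alpha_j\norm{\nabla\Psi_s(y_j)}^2+\frac{\alpha_j\eta_j}2\norm{r_j}^2+\frac{\alpha_j^2}2\min\Big\{W,\frac{V_H}s\Big\}.
\]
\end{lemma}
\begin{proof}
Apply~\eqref{eq:env3} to the increment in~\eqref{eq:dual}, once with $h_2=0$ and, if $s>0$, once with $h_2=\alpha_j\xi_j$. Then use~\eqref{eq:moments} and~\eqref{eq:env1}. In the first case the mixed term has mean zero because $\E[\xi_j\mid i_j]=0$.
\end{proof}

In the rest of this section the stepsizes are given by~\eqref{eq:adaptive}. We assume $x_0\ne\hat x$ and $V_H>0$, and we write
\[
F_j=\E\Psi(y_j),\qquad v_j=\gamma\beta_j,\qquad a_j=\gamma\eta_j/2=\theta\alpha_j/2.
\]
Since $\gamma\le2$, we have $a_j\le\eta_j=v_j(1-\eta_j)<1$. The sequences $v_j$ and $\eta_j$ decrease, and the definitions give
\begin{equation}\label{eq:relations}
\begin{gathered}
\frac{B_{j+1}}{B_j}=\frac{v_{j+1}}{v_j}=1-a_j,\qquad
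\frac{\alpha_j^2W}2=a_j(1-\eta_j)B_j\le a_jB_{j+1},\\
\eta_jB_j\le v_jB_{j+1},\qquad a_{j+1}\ge(1-a_j)a_j\ge a_j-a_jv_j.
\end{gathered}
\end{equation}
Lemma~\ref{lem:step} with $s=0$ and the error bound yield
\[
F_{j+1}\le\big(1-a_j(2-\eta_j)\big)F_j+a_j(1-\eta_j)B_j.
\]
The coefficient of $F_j$ is at least $(1-\eta_j)^2$, so induction gives $F_j\le B_j$. This is the bound of~\cite{TTL}. Moreover, $1/v_{j+1}-1/v_j=\frac\gamma2(1-\eta_j)/(1-a_j)$ is bounded away from zero and therefore tends to $\gamma/2$. It follows that
\begin{equation}\label{eq:limits}
kv_k\to2/\gamma,\qquad k\alpha_k\to2/\theta,\qquad kB_k\to2W/\theta^2.
\end{equation}

\begin{theorem}\label{thm:finite}
Let $x_k$ be generated by~\eqref{eq:BK} with the stepsizes~\eqref{eq:adaptive}, and let $\rho\eqdef2W/(\theta V_H)\ge1$. Then, for every $k\ge0$,
\[
\E\norm{x_k-\hat x}^2\le2\,\E D_f^{x_k^*}(x_k,\hat x)\le2B_k\cdot\min\bigg\{1,\ \frac{5(1+\ln\rho)}\rho+12\sqrt{\frac{\gamma\beta_k}{\eta_0}}\bigg\}.
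\]
In particular, $\limsup_{k\to\infty}k\,\E\norm{x_k-\hat x}^2\le10(1+\ln\rho)V_H/\theta$.
\end{theorem}
\begin{proof}
Fix $k$. Since $F_k\le B_k$, we may assume $v_k\le1$. Let $l\le k$ be the first index with $v_l\le1$. If $l=0$, then $v_l\ge\eta_0$. Otherwise $v_l\ge(1-\eta_{l-1})v_{l-1}=\eta_{l-1}>\frac12$. In both cases $v_l\ge\eta_0/2$, and $a_j\le\eta_j\le\frac12$ for $j\ge l$. For $l\le j\le k$ define
\[
t_j=\sum_{i=j}^{k-1}a_i,\qquad s_j=\frac2{5\theta}\min\{1,t_j\},\qquad\mathcal L_j=\E\Psi_{s_j}(y_j)+\eta_jF_j.
\]
Set $\chi(t)=\min\{1,5/(\rho\min\{1,t\})\}$ with $\chi(0)=1$, so that $\min\{W,V_H/s_j\}=W\chi(t_j)$.

Let $j<k$ and $g=\nabla\Psi_{s_{j+1}}(y_j)$. We have $0\le s_j-s_{j+1}\le\alpha_j/5$, and Lemma~\ref{lem:envelope} gives $\Psi_{s_j}(y_j)\le\Psi_{s_{j+1}}(y_j)\le\frac6{5\theta}\norm g^2$. By~\eqref{eq:env2},
\[
\Psi_{s_{j+1}}(y_j)-\alpha_j\norm g^2\le\Psi_{s_j}(y_j)-\tfrac9{10}\alpha_j\norm g^2\le\big(1-\tfrac32a_j\big)\Psi_{s_j}(y_j).
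\]
Lemma~\ref{lem:step} with $s=s_{j+1}$ and with $s=0$, together with~\eqref{eq:relations}, now gives
\begin{align*}
\E\Psi_{s_{j+1}}(y_{j+1})&\le\big(1-\tfrac32a_j\big)\E\Psi_{s_j}(y_j)+\tfrac12\alpha_j\eta_j\E\norm{r_j}^2+a_jB_{j+1}\chi(t_{j+1}),\\
F_{j+1}&\le F_j-\tfrac12\alpha_j\E\norm{r_j}^2+a_jB_{j+1}.
\end{align*}
Add $\eta_j$ times the second line to the first, so that the residual terms cancel. Using $\eta_{j+1}\le\eta_j\le v_j$ and $\eta_jF_j\le v_jB_{j+1}$, we obtain
\[
\mathcal L_{j+1}\le\big(1-\tfrac32a_j\big)\mathcal L_j+a_jB_{j+1}\big(\chi(t_{j+1})+\tfrac52v_j\big).
\]
Let $Q_j=\mathcal L_j/B_j$. Bernoulli's inequality $1-\frac32a_j\le(1-a_j)^{3/2}$ and~\eqref{eq:relations} give
\[
Q_{j+1}\le\sqrt{v_{j+1}/v_j}\;Q_j+a_{j+1}\chi(t_{j+1})+\tfrac72(v_j-v_{j+1}).
\]
We unroll this recursion. Since $Q_l\le1+\eta_l\le\frac32$ and $v_k/v_j\le e^{-t_j}$,
\begin{equation}\label{eq:unrolled}
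Q_k\le\frac32\sqrt{\frac{2v_k}{\eta_0}}+\sum_{j=l+1}^ka_je^{-t_j/2}\chi(t_j)+\frac72\sqrt{v_k}\sum_{j=l}^{k-1}\frac{v_j-v_{j+1}}{\sqrt{v_{j+1}}}.
\end{equation}
As $v_j\le2v_{j+1}$, each term of the last sum is at most $(1+\sqrt2)(\sqrt{v_j}-\sqrt{v_{j+1}})$. That sum is therefore at most $1+\sqrt2$.

In the first sum, the term $j=k$ is $a_k\le\sqrt{v_k}$. The other terms form a lower Riemann sum of the decreasing function $e^{-t/2}\chi(t)$. For $\rho\ge5$,
\[
\int_0^\infty e^{-t/2}\chi(t)\,dt\le\frac5\rho\Big(1+\ln\frac\rho5+2e^{-1/2}\Big)\le\frac{5(1+\ln\rho)}\rho.
\]
For $1\le\rho<5$ the integral equals $2$, and the final bound still holds.

Since $s_k=0$, we have $F_k\le Q_kB_k$. The claim follows from~\eqref{eq:unrolled}, because $\eta_0\le1$ and $\frac32\sqrt2+1+\frac72(1+\sqrt2)<12$. The asymptotic statement follows from~\eqref{eq:limits}.
\end{proof}

\begin{remark}
The asymptotic bound is sharp up to the factor $10(1+\ln\rho)$. Let $f=\frac12\norm{\cdot}^2$, and let $e\in H$ be a unit eigenvector of $\A\A^\top$. Its eigenvalue $\mu$ is at least $\theta/2$. By~\eqref{eq:dual}, the numbers $m_k=\E\scp e{y_k-\hat y}^2$ satisfy
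\[
m_{k+1}=(1-\mu\alpha_k)^2m_k+\alpha_k^2\big(\scp e{\Sigma e}+o(1)\big).
\]
Chung's lemma~\cite{Chung} states that $m_{k+1}=(1-\frac{c+o(1)}k)m_k+\frac{c'+o(1)}{k^2}$ with $c>1$ implies $km_k\to c'/(c-1)$. Summing $\mu m_k$ over an orthonormal eigenbasis gives
\[
\lim_{k\to\infty}k\,\E\norm{x_k-\hat x}^2=\frac1\theta\sum_e\frac{4\mu}{4\mu-\theta}\scp e{\Sigma e}\ge\frac{V_H}\theta.
\]
\end{remark}

\section{Convergence analysis without hyperparameters}\label{sec:free}

We now take $\eta_k=(k+1)^{-\nu}$. Up to and including Theorem~\ref{thm:average} we do not use~\eqref{eq:EB}. We only assume that, for some $c_0>0$ and $q\ge2$,
\begin{equation}\label{eq:G}
\Psi(y)\ge c_0\min\{d(y)^2,d(y)^q\}\quad\text{for all }y\in H,\qquad\frac12<\nu<\frac q{2q-2}.
\end{equation}
By Lemma~\ref{lem:growth}, the error bound implies~\eqref{eq:G} with $q=2$ for every $\nu\in(\frac12,1)$. We write
\[
d_k=d(y_k),\qquad\pi_k=P_Y(y_k),\qquad\tau_k^2=\sum_{j\ge k}\alpha_j^2\asymp k\alpha_k^2,\qquad Z_k=\frac1k\sum_{j<k}P_T\xi_j.
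\]
The letter $C$ denotes constants that do not depend on the iteration indices.

The noise that arrives after step $k$ has total size of order $\tau_k$. On this scale the iterates stay close to $Y$, so the residuals must cancel the noise in the directions of $T$. The main task is to show that the residuals are negligible in the directions of $N$, even if the iterates converge to the relative boundary of $Y$.

\begin{lemma}\label{lem:fejer}
There is an index $k_0$ such that, for $j\ge k_0$ and every $\mathcal F_j$-measurable $c$ with values in $Y$,
\begin{equation}\label{eq:fejer}
\E_j\norm{y_{j+1}-c}^2\le\norm{y_j-c}^2-\alpha_j\scp{r_j}{y_j-c}+V_H\alpha_j^2.
\end{equation}
Moreover, $\E d_k^2=\mathcal O(\alpha_k^{2/q})=o(\tau_k^2)$, and $y_k$ converges almost surely to a random point $z\in Y$. For $k\ge k_0$ and $\mathcal F_k$-measurable $c$ with values in $Y$,
\begin{equation}\label{eq:limitpoint}
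\E_k\norm{z-c}^2\le\norm{y_k-c}^2+V_H\tau_k^2.
\end{equation}
\end{lemma}
\begin{proof}
Expanding the square in~\eqref{eq:dual} gives
\[
\E_j\norm{y_{j+1}-c}^2=\norm{y_j-c}^2-2\alpha_j\scp{r_j}{y_j-c}+\alpha_j^2\big(V_H+\E_j\norm{G_jr_j}^2\big).
\]
By~\eqref{eq:smooth}, \eqref{eq:moments} and convexity, $\E_j\norm{G_jr_j}^2\le C\Psi(y_j)\le C\scp{r_j}{y_j-c}$. This proves~\eqref{eq:fejer} once $C\alpha_j\le1$.

For $0<\epsilon\le1$ and $d\ge0$ we have $\min\{d^2,d^q\}\ge\epsilon^{q-2}d^2-\epsilon^q$. Take $\epsilon=\alpha_j^{1/q}$, and take $c=\pi_j$ in~\eqref{eq:fejer}. With $\mu_j=\alpha_j^{2-2/q}$ we get, for large $j$,
\[
\E d_{j+1}^2\le(1-c_0\mu_j)\E d_j^2+C\alpha_j^2.
\]
The upper bound on $\nu$ means that $j\mu_j\to\infty$, whereas $\alpha_j/\alpha_{j+1}=1+\mathcal O(1/j)$. So $m_j=\alpha_j^{-2/q}\E d_j^2$ eventually satisfies $m_{j+1}\le(1-\frac12c_0\mu_j)m_j+C\mu_j$ and is bounded. Also $\alpha_k^{2/q}=\alpha_k^2/\mu_k=o(\tau_k^2)$.

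By~\eqref{eq:fejer}, $\norm{y_j-c}^2+V_H\tau_j^2$ is a nonnegative supermartingale. Almost surely, $\norm{y_j-c}$ therefore converges for all $c$ in a countable dense subset of $Y$, and hence for all $c\in Y$. Fatou's lemma gives $\liminf_jd_j=0$, so $(y_j)$ has a cluster point $z\in Y$. It follows that $y_j\to z$. The conditional Fatou lemma gives~\eqref{eq:limitpoint}.
\end{proof}

The next lemma says that the expected future displacement is much smaller than $\tau_k$. It rests on the fact that a convex set looks like a cone near each of its points.

\begin{lemma}\label{lem:cone}
Let $z_k=\E_kz\in Y$. Then $\E\norm{y_k-z_k}^2=\mathcal O(\tau_k^2)$ and $\E\norm{y_k-z_k}=o(\tau_k)$.
\end{lemma}
\begin{proof}
Inequality~\eqref{eq:limitpoint} with $c=\pi_k$ gives $\E\norm{\pi_k-z}^2=\mathcal O(\tau_k^2)$. The first claim follows by Jensen's inequality and $\norm{y_k-\pi_k}=d_k$.

For a fixed point $z\in Y$, the functions $e\mapsto d(z+\epsilon e)/\epsilon$ are $1$-Lipschitz. At each $e$ in the cone generated by $Y-z$ they vanish for all small $\epsilon>0$. The unit vectors of this cone form a totally bounded set, so the functions tend to zero uniformly on that set as $\epsilon\downarrow0$. Now fix $t>1$. Since $\pi_k\to z$, we conclude that
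\[
\omega_k\eqdef\frac{d\big(z+t(\pi_k-z)\big)}{t\norm{\pi_k-z}}\to0\quad\text{almost surely},
\]
where $0/0=0$. Also $0\le\omega_k\le1$.

Put $\tilde c=z_k+t(\pi_k-z_k)$ and $\delta_k=d(\tilde c)$. The point $\tilde c$ is the conditional mean of $z+t(\pi_k-z)$, and $d$ is convex. By the inequalities of Jensen and Cauchy-Schwarz and by dominated convergence,
\begin{equation}\label{eq:delta}
\E\delta_k\le t\,\norm{\omega_k}_{L^2}\norm{\pi_k-z}_{L^2}=o(\tau_k).
\end{equation}
Let $c=P_Y(\tilde c)$, which is $\mathcal F_k$-measurable, and let $g=\norm{\pi_k-z_k}$. Then
\[
\norm{z_k-c}\ge tg-\delta_k,\qquad\norm{y_k-c}\le(t-1)g+d_k+\delta_k.
\]
By~\eqref{eq:limitpoint} and Jensen's inequality, $\norm{z_k-c}^2\le\norm{y_k-c}^2+V_H\tau_k^2$. Hence
\[
tg\le\sqrt{(t-1)^2g^2+V_H\tau_k^2}+d_k+2\delta_k.
\]
If $V_H\tau_k^2\le(t-1)g^2$, the square root is at most $(t-\frac12)g$, and then $g\le2d_k+4\delta_k$. So in every case
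\[
g\le2d_k+4\delta_k+\tau_k\sqrt{V_H/(t-1)}.
\]
With~\eqref{eq:delta} and $\E d_k=o(\tau_k)$ we obtain $\limsup_k\tau_k^{-1}\E\norm{y_k-z_k}\le\sqrt{V_H/(t-1)}$. Now let $t\to\infty$.
\end{proof}

We convert this into a bound on the residuals by an interior ball argument, as is customary for reflected diffusions~\cite{Cepa}.

\begin{lemma}\label{lem:L1}
The sum $U_k\eqdef\sum_{j\ge k}\alpha_j\norm{P_Nr_j}$ satisfies $\E U_k=o(\tau_k)$.
\end{lemma}
\begin{proof}
Choose $\delta>0$ such that $\hat y+h\in Y$ for all $h\in N$ with $\norm h\le\delta$. Convexity gives $\scp{r_j}{y_j-\hat y-h}\ge0$ for these $h$, and so $\scp{r_j}{y_j-\hat y}\ge\delta\norm{P_Nr_j}$. Sum~\eqref{eq:fejer} with $c=\hat y$ over $j\ge k\ge k_0$. By Fatou's lemma and $\E\norm{z-\hat y}^2\ge\E\norm{z_k-\hat y}^2$,
\begin{align*}
\delta\,\E U_k&\le\E\big[\norm{y_k-\hat y}^2-\norm{z_k-\hat y}^2\big]+V_H\tau_k^2\\
&\le2\diam(Y)\,\E\norm{y_k-z_k}+\E\norm{y_k-z_k}^2+V_H\tau_k^2.
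\end{align*}
The claim follows from Lemma~\ref{lem:cone} and $\tau_k\to0$.
\end{proof}

\begin{lemma}\label{lem:L2}
The sums $R_{k,l}\eqdef\sum_{j=k}^{l-1}\alpha_jr_j$ satisfy $\sup_{l>k}\norm{P_NR_{k,l}}_{L^2}=o(\tau_k)$.
\end{lemma}
\begin{proof}
Let $\epsilon>0$. By truncating and recentering $\xi_j$ we obtain a constant $K$ and independent vectors $\xi_j'\in H$ with mean zero, $\norm{\xi_j'}\le K$ and $\norm{\xi_j-\xi_j'}_{L^2}\le\epsilon$. The vectors
\[
\zeta_j=\xi_j-\xi_j'+r_j-G_jr_j
\]
are martingale differences. Since $\E\norm{r_j}^2\to0$, they satisfy $\norm{\zeta_j}_{L^2}\le2\epsilon$ for large $j$.

For large $k$ define $y_k'=\pi_k$ and $y_{j+1}'=y_j'-\alpha_j\nabla\Psi(y_j')+\alpha_j\xi_j'$ for $j\ge k$. Gradient steps are nonexpansive, so
\[
\E\norm{y_{j+1}-y_{j+1}'}^2\le\E\norm{y_j-y_j'}^2+4\epsilon^2\alpha_j^2,
\]
and therefore $\norm{y_l-y_l'}_{L^2}\le\norm{d_k}_{L^2}+2\epsilon\tau_k$. Put $R'=\pi_k-y_l'+\sum_{j=k}^{l-1}\alpha_j\xi_j'$. By~\eqref{eq:dual},
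\[
R_{k,l}-R'=(y_k-\pi_k)-(y_l-y_l')+\sum_{j=k}^{l-1}\alpha_j\zeta_j.
\]
Hence $\norm{R_{k,l}-R'}_{L^2}\le5\epsilon\tau_k$ for all large $k$ and all $l>k$.

Next we bound the fourth moment of $R'$. Each of the sequences $h_j=y_j'-\pi_k$ and $h_j=\sum_{i=k}^{j-1}\alpha_i\xi_i'$ starts at $h_k=0$ and has the form $h_{j+1}=\tilde h_j+\alpha_j\xi_j'$, where $\tilde h_j$ is $\mathcal F_j$-measurable and $\norm{\tilde h_j}\le\norm{h_j}$. Expanding the second and fourth powers gives $\E\norm{h_j}^2\le K^2\tau_k^2$ and
\[
\E\norm{h_{j+1}}^4\le\E\norm{h_j}^4+8K^2\alpha_j^2\,\E\norm{h_j}^2+3K^4\alpha_j^4.
\]
Thus $\E\norm{h_l}^4\le11K^4\tau_k^4$ and $\E\norm{R'}^4\le(4K\tau_k)^4$.

Finally, $\norm{P_NR_{k,l}}\le\norm{R_{k,l}-R'}+\min\{U_k,\norm{R'}\}$. By H\"older's inequality and Lemma~\ref{lem:L1},
\[
\E\min\{U_k,\norm{R'}\}^2\le(\E U_k)^{2/3}\big(\E\norm{R'}^4\big)^{1/3}=o(\tau_k^2)
\]
uniformly in $l$. Since $\epsilon$ was arbitrary, the claim follows.
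\end{proof}

\begin{theorem}\label{thm:average}
Under~\eqref{eq:G}, the means $\bar x_k=\frac1{k+1}\sum_{j=0}^kx_j$ satisfy
\[
\E\norm{\A\bar x_k-b-Z_k}^2=o(1/k).
\]
\end{theorem}
\begin{proof}
Projecting~\eqref{eq:dual} onto $T$ and summing gives
\[
\sum_{j=k}^{l-1}\alpha_j(r_j-P_T\xi_j)=P_NR_{k,l}+P_T(y_k-y_l)+\sum_{j=k}^{l-1}\alpha_jP_T(r_j-G_jr_j).
\]
Each term on the right has $L^2$ norm $o(\tau_k)$, uniformly in $l>k$. For the first this is Lemma~\ref{lem:L2}. The second is bounded by $d_k+d_l$, because $\pi_k-\pi_l\in N$. The third is a sum of martingale differences with second moments $o(\alpha_j^2)$.

Summation by parts with the increasing weights $1/\alpha_j$ now yields
\[
\max_{k<l\le2k}\Big\lVert\sum_{j=k}^{l-1}(r_j-P_T\xi_j)\Big\rVert_{L^2}\le\frac2{\alpha_{2k}}\,o(\tau_k)=o(\sqrt k).
\]
Adding these bounds over dyadic intervals gives $\norm{\sum_{j<k}r_j-kZ_k}_{L^2}=o(\sqrt k)$. The claim follows because $(k+1)(\A\bar x_k-b)=\sum_{j\le k}r_j$, while $r_k$ and $Z_k$ are bounded in $L^2$.
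\end{proof}

It remains to show that the second iteration follows the moving right-hand side $\A\bar x_k$ closely enough. Here we use the error bound again.

\begin{theorem}\label{thm:main}
Let the assumptions of Section~\ref{sec:problem} hold, and let $w_k$ be generated by Algorithm~\ref{alg} with any $\nu\in(\frac12,1)$.
\begin{enumerate}
\item[(a)] It holds that $\E\norm{\A w_k-b-Z_k}^2=o(1/k)$. In particular, $k\,\E\norm{\A w_k-b}^2\to V_T$.
\item[(b)] With $\kappa\eqdef\limsup_{H\ni h\to0}\norm{\X(b+h)-\hat x}/\norm h$,
\[
\limsup_{k\to\infty}k\,\E\norm{w_k-\hat x}^2\le\kappa^2V_T\le\frac{2V_T}\theta\le\frac{4W}{\theta^2}.
\]
\item[(c)] Suppose that for every $h\in T$ the directional derivative
\[
\X'(h)\eqdef\lim_{t\downarrow0,\;H\ni h'\to h}\frac{\X(b+th')-\hat x}t
\]
exists; it need not be linear in $h$. Let $Z\sim\mathcal N(0,P_T\Sigma P_T)$. Then $\sqrt k(w_k-\hat x)$ converges in distribution to $\X'(Z)$, and $k\,\E\norm{w_k-\hat x}^2\to\E\norm{\X'(Z)}^2$.
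\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $e_k=\A\bar x_k-b$. Since $\E\norm{Z_k}^2=V_T/k$, Theorem~\ref{thm:average} gives $\E\norm{e_k}^2=\mathcal O(1/k)$. We have $w_k^*=\A^\top u_k$, where $u_0=y_0$ and
\[
u_{k+1}=u_k-\alpha_kG_k(g_k-e_k),\qquad g_k\eqdef\nabla\Psi(u_k)=\A w_k-b.
\]
The vector $e_k$ is $\mathcal F_k$-measurable. By~\eqref{eq:smooth}, \eqref{eq:moments} and $\eta_k\le1$,
\begin{align*}
\E_k\Psi(u_{k+1})&\le\Psi(u_k)-\alpha_k\scp{g_k}{g_k-e_k}+\tfrac12\alpha_k\norm{g_k-e_k}^2\\
&=\Psi(u_k)-\tfrac12\alpha_k\norm{g_k}^2+\tfrac12\alpha_k\norm{e_k}^2.
\end{align*}
By the error bound and $k\alpha_k\to\infty$, the numbers $m_k=k\,\E\Psi(u_k)$ eventually satisfy $m_{k+1}\le(1-\frac14\theta\alpha_k)m_k+C\alpha_k$. Hence
\begin{equation}\label{eq:apriori}
\E\Psi(u_k)=\mathcal O(1/k),\qquad\E\norm{g_k-e_k}^2=\mathcal O(1/k).
\end{equation}

Fix $t>0$. For large $k$ let $l$ be the largest index with $\sum_{j=l}^{k-1}\alpha_j\ge t$. This sum is at most $t+\alpha_0$, and $k-l\le1+t/\alpha_k=o(k)$. Since $\E\norm{Z_j-Z_l}^2=V_T(1/l-1/j)$ for $j\ge l$, Theorem~\ref{thm:average} shows that
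\[
\epsilon_k\eqdef\max_{l\le j\le k}\norm{e_j-Z_l}_{L^2}=o(k^{-1/2}),\qquad\norm{Z_k-Z_l}_{L^2}=o(k^{-1/2}).
\]
We compare $u_j$ with exact gradient descent on $\Phi(u)=\Psi(u)-\scp{Z_l}{u-\hat y}$. Set $u_l'=u_l$ and $u_{j+1}'=u_j'-\alpha_j\nabla\Phi(u_j')$. We can write
\[
u_{j+1}=u_j-\alpha_j\nabla\Phi(u_j)+\alpha_j(e_j-Z_l)+\alpha_j(P_H-G_j)(g_j-e_j),
\]
where the last term has conditional mean zero. By nonexpansiveness and~\eqref{eq:apriori},
\[
\norm{u_{j+1}-u_{j+1}'}_{L^2}^2\le\big(\norm{u_j-u_j'}_{L^2}+\alpha_j\epsilon_k\big)^2+C\alpha_j^2/k.
\]
Induction over $j$ gives
\begin{equation}\label{eq:compare}
\norm{u_k-u_k'}_{L^2}\le(t+\alpha_0)\epsilon_k+\sqrt{C/k}\;\tau_l=o(k^{-1/2}).
\end{equation}

Because $Z_l\in T$, Lemma~\ref{lem:growth} yields
\[
|\scp{Z_l}{u-\hat y}|\le\norm{Z_l}\,d(u)\le\Psi(u)+\norm{Z_l}^2/\theta\qquad\text{for all }u\in H.
\]
The norms $\norm{\nabla\Phi(u_j')}$ do not increase, and so
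\[
\frac t2\norm{\nabla\Phi(u_k')}^2\le\sum_{j=l}^{k-1}\frac{\alpha_j}2\norm{\nabla\Phi(u_j')}^2\le\Phi(u_l)-\Phi(u_k')\le2\Psi(u_l)+\frac2\theta\norm{Z_l}^2.
\]
By~\eqref{eq:apriori} and $l/k\to1$, we get $\limsup_kk\,\E\norm{\nabla\Phi(u_k')}^2\le C/t$ with $C$ independent of $t$. Finally,
\[
\norm{g_k-Z_k}\le L\norm{u_k-u_k'}+\norm{\nabla\Phi(u_k')}+\norm{Z_l-Z_k}.
\]
With~\eqref{eq:compare} this gives $\limsup_kk\,\E\norm{g_k-Z_k}^2\le C/t$. Letting $t\to\infty$ proves (a).

(b) By (a) and the central limit theorem, $\sqrt k\,g_k$ converges in distribution to $Z\sim\mathcal N(0,P_T\Sigma P_T)$. The second moments converge as well, so $k\norm{g_k}^2$ is uniformly integrable. Since $w_k^*\in\partial f(w_k)\cap\rg(\A^\top)$, we have $w_k=\X(b+g_k)$. The error bound gives
\begin{equation}\label{eq:calm}
\norm{\X(b+h)-\hat x}^2\le\tfrac2\theta\norm h^2\qquad\text{for all }h\in H,
\end{equation}
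and hence $\kappa^2\le2/\theta$. For every $\epsilon>0$ there is $\delta>0$ with
\[
\norm{w_k-\hat x}^2\le(\kappa+\epsilon)^2\norm{g_k}^2+\tfrac2\theta\norm{g_k}^2\mathbf 1_{\{\norm{g_k}>\delta\}}.
\]
By uniform integrability, the last term has expectation $o(1/k)$. Together with Lemma~\ref{lem:growth}, this proves (b).

(c) The maps $\varphi_k(h)=\sqrt k(\X(b+h/\sqrt k)-\hat x)$ satisfy $\varphi_k(h_k)\to\X'(h)$ whenever $h_k\to h\in T$. Since $Z\in T$, the extended continuous mapping theorem~\cite[Theorem 18.11]{vdV} shows that $\varphi_k(\sqrt k\,g_k)=\sqrt k(w_k-\hat x)$ converges in distribution to $\X'(Z)$. By~\eqref{eq:calm}, the squared norms are uniformly integrable, so their means converge.
\end{proof}

\begin{remark}
Theorem~\ref{thm:average} also applies without calmness or linear regularity. Let $f$ be semialgebraic with $f(x)\le C(1+\norm x^2)$. Then $\Psi$ grows at least quadratically at infinity, and the \L ojasiewicz inequality gives $\Psi\ge c\,d^q$ near $Y$ for some $q\ge2$. So~\eqref{eq:G} holds for all $\nu>\frac12$ sufficiently close to $\frac12$. The point $\X(\A\bar x_k)$, whose computation needs no further measurement, then satisfies the conclusion of part (a). We do not claim this for $w_k$ when $q>2$.
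\end{remark}

\section{Examples}\label{sec:examples}

In this section $f(x)=\lambda\norm x_1+\frac12\norm x^2$ with $\lambda>0$, so that $\nabla f^*$ is the soft shrinkage operator $S_\lambda$. All examples are evaluated analytically.

\subsection{Sparse recovery}

Let $\hat x^*=\A^\top\hat y$. The support of $\hat x$ is $I=\{j:|\hat x_j^*|>\lambda\}$. Define $J=\{j:|\hat x_j^*|\ge\lambda\}$ and the cone
\[
\K=\{x\in\RR^n:\ x_j=0\text{ for }j\notin J,\quad\hat x_j^*x_j\ge0\text{ for }j\in J\setminus I\}.
\]
We write $\A_I$ and $\A_J$ for the corresponding column submatrices. The solution is \emph{strictly complementary} if $J=I$. This is always the case when $\A$ is injective, since then $\A^\top Y=\partial f(\hat x)$.

\begin{corollary}\label{cor:sparse}
For every $b\in H$ we have $T=\rg(\A_J)$, and Theorem~\ref{thm:main}(c) applies with
\[
\X'(h)=\argmin\{\norm x:\ x\in\K,\ \A x=h\},\qquad h\in T.
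\]
If $J=I$, then $\X'(h)$ is $\A_I^\dagger h$ padded with zeros, and
\[
k\,\E\norm{w_k-\hat x}^2\to\tr\big(\A_I^\dagger\Sigma(\A_I^\dagger)^\top\big).
\]
\end{corollary}
\begin{proof}
A componentwise check shows that, for all small $v\in H$,
\begin{equation}\label{eq:local}
S_\lambda(\hat x^*+\A^\top v)=\hat x+P_\K(\A^\top v).
\end{equation}
For such $v$, we therefore have $\hat y+v\in Y$ if and only if $v$ lies in the polar cone of $\A\K$. Since $\hat y$ is in the relative interior of $Y$, this polar cone, taken in $H$, equals $N$. The cone $\A\K$ is polyhedral and hence closed, so $\A\K=T$. Taking linear spans gives $T=\rg(\A_J)$.

Let $h\in T$, and let $x$ be the minimizer in the statement. The constraints are polyhedral, so there is a Lagrange multiplier $v\in H$ with $x=P_\K(\A^\top v)$. By~\eqref{eq:local}, $\X(b+th)=\hat x+tx$ for small $t>0$.

The graph of $\X$ is the image of $H$ under the piecewise affine map $y\mapsto(\A S_\lambda(\A^\top y),S_\lambda(\A^\top y))$. It is thus a finite union of polyhedra. A single-valued map on $H$ with such a graph is affine on each of finitely many polyhedra that cover $H$, and is therefore Lipschitz. So the limit that defines $\X'(h)$ is unchanged when $h$ is replaced by $h'\to h$.
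\end{proof}

\begin{remark}
In the strictly complementary case the constant matches an information bound. Let $J=I$, let $\A_I$ be injective, and let the noise in block $i$ be Gaussian with covariance $\varsigma^2p_i\mathrm{Id}$. This covers equal variances with uniform sampling. Known positive definite covariances can be brought to this form by rescaling the blocks, which does not change $\hat x$. Then $\Sigma=\varsigma^2P_H$, and
\begin{equation}\label{eq:oracle}
k\,\E\norm{w_k-\hat x}^2\to\varsigma^2\tr\big((\A_I^\top\A_I)^{-1}\big).
\end{equation}
By~\eqref{eq:local}, every vector near $\hat x$ with support $I$ solves~\eqref{eq:PB} for its own data. In this family one measurement has Fisher information $\mathcal I=\varsigma^{-2}\A_I^\top\A_I$. For a smooth, compactly supported prior with finite information matrix $\mathcal I_0$, the van Trees inequality~\cite{GL} bounds the Bayes risk of any estimator from below by $\tr((k\mathcal I+\mathcal I_0)^{-1})$. Hence no estimator using the same measurements can have a smaller constant than~\eqref{eq:oracle} uniformly on a neighborhood of $\hat x$ in this family, even if it knows $I$.
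\end{remark}

\subsection{Tight frames}

Let $\A$ have unit rows with $\A^\top\A=\frac mn\mathrm{Id}$. Sample single rows uniformly, with noise variance one, and let $\hat x$ have $s\ge1$ nonzero entries. Then $W=m^2$, $V_H=mn$ and $V_T=ms$.

The $j$-th coordinate contributes at most $\frac12(x_j-\hat x_j)^2+2\lambda|\hat x_j|$ to the Bregman distance. The second term is only needed if $x_j\hat x_j\le0$, and equality is possible at $x_j=0$. So the largest admissible constant in~\eqref{eq:EB} is
\[
\theta=\frac{2m}{n\rho},\qquad\rho=1+\frac{4\lambda}{\min_{j\in I}|\hat x_j|},
\]
and this $\rho$ agrees with the one in Theorem~\ref{thm:finite}. Table~\ref{tab} compares the resulting constants. Algorithm~\ref{alg} improves on~\eqref{eq:old} by the factor $\rho^2n/s$.

\begin{table}[ht]
\centering
\begin{tabular}{llc}
\toprule
Result & Asymptotic constant & Needs $\gamma$, $\beta_0$\\\midrule
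Adaptive stepsize, \cite{TTL,TMT} & at most $n^2\rho^2$ & yes\\
Adaptive stepsize, Theorem~\ref{thm:finite} & at most $n^2\rho\min\{\rho,5(1+\ln\rho)\}$ & yes\\
Least squares (asymptotic variance) & $n^2$ & no\\
Algorithm~\ref{alg}, Corollary~\ref{cor:sparse} & exactly $ns$ & no\\\bottomrule
\end{tabular}
\caption{The constant in front of $1/k$ in the mean squared error for a tight frame.}\label{tab}
\end{table}

For Gaussian noise, $n^2$ is also the local minimax constant over full neighborhoods in $\RR^n$. There is no contradiction, because our limit is pointwise in $\hat x$. As with other oracle properties~\cite{LP}, the convergence is not uniform over solutions with arbitrarily small nonzero entries.

\subsection{A degenerate solution}

This example shows that the second iteration cannot be omitted. Take $\lambda=1$, single rows, Gaussian noise with positive variances, and
\[
\A=\begin{pmatrix}1&\frac12&\frac12\\0&1&-1\end{pmatrix},\qquad b=\begin{pmatrix}1\\0\end{pmatrix}.
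\]
Then $\hat x=(1,0,0)^\top$, $Y=\{(2,0)^\top\}$, $I=\{1\}$ and $J=\{1,2,3\}$. By Corollary~\ref{cor:sparse}, $k\,\E\norm{w_k-\hat x}^2$ has a finite limit. We claim that $\E\norm{\bar x_k-\hat x}^2\ge ck^{-\nu}$ for some $c>0$ and all large $k$.

Let $l=k+\lceil t/\alpha_k\rceil$. The second coordinate of~\eqref{eq:dual} and the identity $\E_j|(G_jr_j)_2|=|(r_j)_2|$ give, for large $k$,
\[
\alpha_k\sum_{j=k}^{l-1}\E|(r_j)_2|\ge\E\Big|\sum_{j=k}^{l-1}\alpha_j(\xi_j)_2\Big|-\E d_k-\E d_l\ge(c_1\sqrt t-C)\sqrt{\alpha_k}.
\]
The last step uses the central limit theorem and Lemma~\ref{lem:fejer} with $q=2$, and the constants $c_1,C>0$ do not depend on $t$. Fix $t$ with $c_1\sqrt t>C$. Adding consecutive windows of this kind, whose lengths are $o(k)$, gives $\sum_{j\le k}\E|(r_j)_2|\ge c_2k^{1-\nu/2}$ with $c_2>0$.

Now $(r_j)_2=(x_j)_2-(x_j)_3$. Both entries are bounded by $Cd_j$ in modulus, and both are nonnegative if $d_j\le1$. Thus $|(r_j)_2|\le(x_j)_2+(x_j)_3+Cd_j^2$. Since $\sum_{j\le k}\E d_j^2=\mathcal O(k^{1-\nu})$, we obtain $\E[(\bar x_k)_2+(\bar x_k)_3]\ge\frac12c_2k^{-\nu/2}$ for large $k$. This proves the claim.

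\section{Conclusion}\label{sec:conclusion}

We have improved the convergence theorem for the Bregman-Kaczmarz method with independent noise without adding assumptions. For the adaptive stepsize, the asymptotic error depends on the error bound constant like $\theta^{-1}$, up to a logarithm. The tandem method needs no hyperparameter estimates, and to first order its residual is the projection of the averaged noise onto $T$. This holds at degenerate solutions too.

Some questions remain. We do not know whether the logarithm in Theorem~\ref{thm:finite} is necessary. Theorem~\ref{thm:main} is asymptotic: its proof gives no rate for the remainder, and we prove no initial phase of linear convergence for Algorithm~\ref{alg}. A stepsize that is computed from the data alone and combines such a phase with the oracle constant would be a natural next step.

\end{document}
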